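# Logistic Bandits with Reward Leakage: The Minimax Regret at Every Information Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bae and Lee (2026) obtain $\widetilde O(\sqrt{dT})$ regret for $K$-armed logistic bandits under one remaining distributional condition: the contexts must be independent of past actions and rewards. We determine how far this condition can be relaxed. We let the contexts depend arbitrarily on past actions and carry $b$ nats of information about past rewards over the whole horizon. Write $k=\min\{K,d\}$ and $\bar b=\min\{b,d\}$. For $T\ge d^2$, we prove that every policy has worst-case expected regret
$$\Omega\big((1+k\bar b/d)^{1/4}\sqrt{dT}\big).$$
We also give an algorithm, ChainLog, that matches this bound up to logarithmic factors and the additive term $\kappa^{2.5}d^{2.5}$ of Bae and Lee. Thus the $\sqrt{dT}$ rate tolerates about $d/k$ nats. Beyond that threshold, the regret grows as the fourth root of the leakage until it saturates at $d$ nats.

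## 1 Introduction

The SupSplitLog algorithm of Bae and Lee (2026) shows that finite-armed logistic bandits need no context diversity to attain $\widetilde O(\sqrt{dT})$ regret. Its analysis still requires the contexts to be generated independently of the interaction. This is rarely exact. A supplier who proposes items to a recommender sees which items are displayed, and may also learn a little about the clicks.

With unrestricted dependence, the rate is unattainable even for linear rewards (Jin, 2026). This leaves a quantitative question: how much can the contexts know about the rewards before the rate is lost, and what does further information cost? We answer both parts.

- **Lower bound.** A leakage of $b$ nats forces regret $\Omega((1+k\bar b/d)^{1/4}\sqrt{dT})$, even when $\|\theta^*\|_2\le1$ (Theorem 5).
- **Matching upper bound.** ChainLog attains this rate for every $K$ and $b$, with no diversity assumption and no $\kappa$ in the leading term (Theorem 6).
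- **Threshold.** For long horizons, $\widetilde O(\sqrt{dT})$ regret is attainable exactly when $\bar b=\widetilde O(d/k)$. In this range, ChainLog does not need to know $b$.

For example, $K=d$ and $b=\sqrt d$ give the rate $d^{5/8}\sqrt T$. It lies strictly between the oblivious rate $d^{1/2}\sqrt T$ and the unrestricted rate $d^{3/4}\sqrt T$.

**Table 1.** Regret bounds, omitting logarithmic factors.

| Work | Rewards | Contexts may depend on | Regret |
|---|---|---|---|
| Bae and Lee (2026) | logistic | neither actions nor rewards | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ |
| Jin (2026) | linear, Gaussian | the whole history | $k^{1/4}\sqrt{dT}$, tight |
| This paper | logistic | actions, and $b$ nats about rewards | $(1+k\bar b/d)^{1/4}\sqrt{dT}+\kappa^{2.5}d^{2.5}$, leading term tight |

## 2 Related Work

The $\sqrt{dT}$ rate for finitely many arms originates with Auer (2002) and Chu et al. (2011). Li et al. (2017) and Jun et al. (2021) extended it to logistic rewards under context diversity. Bae and Lee (2026) removed diversity by linearizing at a separately computed pilot estimator, an idea that we reuse. For unrestricted contexts, optimism gives $\widetilde O(d\sqrt T)$ (Faury et al., 2020), and SquareCB gives $\widetilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020).

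The closest work is Jin (2026), who settles the unrestricted Gaussian linear problem. We borrow two of its schemes. The first is a lower bound made of phases, each hiding an arm correlated with the unknown parameter. The second is an upper bound that treats sequences of repairs to an estimator as experts, combined by a geometric master (Bartlett et al., 2008; Zimmert and Lattimore, 2022). Jin's lower bound uses an exactly Gaussian posterior, and the upper bound counts repairs in terms of $d$. Neither tracks the information available to the contexts. Our new ingredients are a discrete hard instance with prescribed leakage and an estimator whose number of repairs is governed by that leakage.

Bounding overfitting by the length of a list of corrections comes from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015; see also Hardt and Rothblum, 2010). Bounding it by mutual information is due to Russo and Zou (2016). Our pilot is an online Newton estimator in the style of Zhang et al. (2016).

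## 3 Problem Setting

In round $t\in[T]$, the arms $\mathcal X_t=(x_{t,a})_{a\in[K]}$ in $\mathbb R^d$ are drawn from a kernel $P_t(\cdot\mid\mathcal X_{<t},a_{<t},r_{<t})$, which may depend on $\theta^*$. The agent selects $a_t$ and observes $r_t\sim\mathrm{Bern}(\mu(x_t^\top\theta^*))$, where $x_t=x_{t,a_t}$ and $\mu(z)=1/(1+e^{-z})$. With $\mu_{t,a}=\mu(x_{t,a}^\top\theta^*)$, the regret is $R_T=\sum_t(\max_a\mu_{t,a}-\mu_{t,a_t})$. Throughout, $K\ge2$, and $\widetilde O$ hides powers of $\log(dKTB)$.

The first two assumptions are those of Bae and Lee. The third replaces their independence assumption.

**Assumption 1.** All arms have norm at most $1$, and $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le B\}$ for a known $B\ge1$.

**Assumption 2.** For a known $\kappa\ge4$, we have $\dot\mu(x^\top\theta)\ge1/\kappa$ for every arm $x$ and every $\theta\in\Theta$.

**Assumption 3 (Leakage at most $b$).** With $\theta^*$ held fixed, every policy satisfies
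$$\sum_{t=1}^T I(\mathcal X_t;\,r_{<t}\mid\mathcal X_{<t},a_{<t})\le b,\qquad\text{where } b\in[0,\infty].$$

**Remark 4 (On Assumption 3).** The sum is a directed information (Massey, 1990). It is zero under the assumption of Bae and Lee. It is at most $n\log2$ if the context process sees all actions and the answers to $n$ yes/no questions about past rewards. Taking $b=\infty$ imposes no restriction.

## 4 Challenges in Pricing Reward Leakage

An informal calculation explains the rate. Inflating confidence widths by a factor $\zeta$ costs $\zeta\sqrt{dT}$ regret. To produce an arm that is misestimated by $\zeta$ standard deviations, the context process must spend about $\zeta^2$ nats, so it can do this $b/\zeta^2$ times. Each time it poses a new $k$-armed bandit problem, for a total cost of $\sqrt{kbT}/\zeta$. The two costs balance at $\zeta^4=kb/d$.

For the lower bound, the planted arm must remain hidden although the posterior under binary rewards has no useful closed form. We handle this by coupling the posterior with the prior.

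For the upper bound, the agent's actions also reveal its estimation error, and Assumption 3 does not limit that channel. Correcting the estimator against a holdout set reveals part of the holdout in turn. We therefore use a chain of holdouts and show that the information revealed through actions decays geometrically along it.

## 5 Main Idea, Hard Instance, and Algorithm Design

### 5.1 The hard instance

Suppose that $T\ge d^2$ and $k\bar b/d\ge6400^2$. For smaller $k\bar b/d$, an oblivious instance will suffice. Set
$$L=\Big\lceil\sqrt{k\bar b/d}\Big\rceil,\quad M=\Big\lfloor\frac{\bar b}{1600L}\Big\rfloor,\quad n=\Big\lfloor\frac TM\Big\rfloor,\quad n_0=\Big\lceil\frac{16n}k\Big\rceil,\quad \Delta=\frac1{4\sqrt{n_0}},\quad\varepsilon=\frac\Delta{\sqrt L}.$$
Since $L\ge6400$, we have $\min\{k,\bar b\}\ge k\bar b/d\ge L^2/4\ge1600L$. Hence $1\le M\le d$, $n\ge k$, and
$$ML\le\frac{\bar b}{1600},\qquad \frac{Mk}L\le\frac d{1600},\qquad Mk\ge\frac{\sqrt{k\bar bd}}{6400},\qquad n_0\le\frac{17n}k.\tag{1}$$

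Draw $\omega$ uniformly from $\{\pm1\}^d$ and put $\theta^*=\varepsilon\omega$. For an $L$-subset $S\subseteq[d]$ and signs $g\in\{\pm1\}^S$, define the unit vector $x(S,g)=L^{-1/2}\sum_{i\in S}g_ie_i$. A *decoy* is such a vector with $S$ and $g$ drawn uniformly and independently of everything else.

There are $M$ phases of $n$ rounds. A phase that starts from the observed history $H$ proceeds as follows.

1. Take Marton's coupling (Lemma 15(c)) between the posterior of $\omega$ given $H$ and the uniform law. Draw $\omega'$ from this coupling conditionally on $\omega$. Thus $\omega'$ is uniform and independent of $H$.
2. Draw $\iota\in[k]$ and an $L$-subset $S$ uniformly. Arm $\iota$ is the *planted arm* $x(S,\omega'_S)$. The other $k-1$ arms are independent decoys.
3. Present these arms throughout the phase. Once an arm has been pulled $n_0$ times, *retire* it by replacing it with the zero vector.

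Any further arms, and all arms in leftover rounds, are zero. The policy's probabilities cancel in Bayes' rule, so the construction does not depend on the policy.

**Theorem 5.** There is a universal $c>0$ with the following property. For all $d\ge1$, $K\ge2$, $b\in[0,\infty]$, $T\ge d^2$, and every policy, some instance satisfying Assumptions 1–3 with $B=1$ and $\kappa=6$ has
$$\mathbb E R_T\ge c\,(1+k\bar b/d)^{1/4}\sqrt{dT}.$$

### 5.2 The algorithm

ChainLog takes a parameter $\zeta\ge1$. Set
$$D=d\log(1+TB^2/d),\quad J=\lceil\log_2T\rceil,\quad \ell=\log(4KT),\quad \Gamma=2\zeta\sqrt\ell,$$
$$\beta=4\kappa\sqrt{D+\log T},\quad \rho_0=\sqrt\kappa/\beta,\quad \eta=(\zeta/k)\sqrt{d/T},\quad\gamma=8\eta k.$$
If $\gamma>1/2$, any policy has regret at most $T\le16\zeta\sqrt{dT}$. We therefore assume $\gamma\le1/2$. In particular, $\eta\le1/16$ and $\rho_0\le1\le\beta$.

**Labels.** After each action, the agent draws an independent label $c_t$. It equals $0$ with probability $1/2$ and each $j\in[J]$ with probability $1/(2J)$.

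**Pilot.** Let $A_t=B^{-2}\mathbf I+\sum_{s\le t}x_sx_s^\top$ and $\bar\theta_0=0$. With $g_t=\mathbf 1\{c_t=0\}(r_t-\mu(x_t^\top\bar\theta_{t-1}))$, update
$$\bar\theta_t=\arg\min_{\theta\in\Theta}\big\|\theta-\bar\theta_{t-1}-4\kappa g_tA_t^{-1}x_t\big\|_{A_t}.\tag{2}$$
Put $m_{t,a}=x_{t,a}^\top\bar\theta_{t-1}$ and $\rho_{t,a}=\beta\|x_{t,a}\|_{A_{t-1}^{-1}}$. Arm $a$ is *active* if $m_{t,a}+\rho_{t,a}\ge\max_{a'}(m_{t,a'}-\rho_{t,a'})$. A round is a *pilot round* if some active arm has $\rho_{t,a}>\rho_0$, and an *estimation round* otherwise.

**Buckets.** A *query* $q=(t,a)$ is an active arm in an estimation round. Linearizing at the pilot gives the feature and offset
$$\phi_q=\dot\mu(m_q)x_q,\qquad o_q=\mu(m_q)-m_q\dot\mu(m_q).$$
We have $o_q\in[0,1]$, because $\mu(m)-m\dot\mu(m)$ increases from $0$ to $1$.

There are buckets $E^{(0)},\dots,E^{(J)}$. Each starts with its own $d$ virtual samples $(e_i/B,0)$, $i\in[d]$. An estimation round adds the sample $(\phi_t,y_t)=(\phi_{t,a_t},r_t-o_{t,a_t})$ to $E^{(c_t)}$.

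Index vectors by all virtual samples and all rounds. Let $\xi_t=r_t-\mu_{t,a_t}$, with $\xi_i=0$ on virtual samples. Define the error $\delta_i$ of a sample by
$$y_i=\phi_i^\top\theta^*+\xi_i+\delta_i,$$
and set $y_t=\delta_t=0$ in pilot rounds.

Using the current buckets, let $V^{(j)}=\sum_{i\in E^{(j)}}\phi_i\phi_i^\top$. Let $w_q^{(j)}$ have entries $\phi_q^\top(V^{(j)})^{-1}\phi_i$ on $E^{(j)}$ and zero elsewhere. Then
$$\langle w_q^{(j)},y\rangle=\phi_q^\top\theta^*+\langle w_q^{(j)},\xi+\delta\rangle,\qquad\|w_q^{(j)}\|_2=\|\phi_q\|_{(V^{(j)})^{-1}}.\tag{3}$$
Put $\sigma_q=\max_{0\le j\le J}\|w_q^{(j)}\|_2$ and $w_q^{(J+1)}=0$. For each *level* $l\in[J+1]$, define
$$u_q^{(l)}=\frac{w_q^{(l)}-w_q^{(l-1)}}{2\sigma_q},\qquad v_q^{(l)}=\langle u_q^{(l)},\xi+\delta\rangle,$$
with $u_q^{(l)}=0$ if $\sigma_q=0$. Then $\|u_q^{(l)}\|_2\le1$, and telescoping gives
$$\phi_q^\top\theta^*=\langle w_q^{(0)},y\rangle+2\sigma_q\sum_{l=1}^{J+1}v_q^{(l)}.\tag{4}$$

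**Corrections.** Level $l$ keeps a vector $\psi_l$, initially zero. Queries are processed in lexicographic order. At query $q$, the level runs
$$\textbf{while }|v_q^{(l)}-\langle u_q^{(l)},\psi_l\rangle|>2\Gamma:\qquad\psi_l\leftarrow\psi_l+s\Gamma u_q^{(l)},\tag{5}$$
where $s$ is the sign of $v_q^{(l)}-\langle u_q^{(l)},\psi_l\rangle$. The loop terminates, since each step lowers $\|\xi+\delta-\psi_l\|_2^2$ by at least $3\Gamma^2$.

For $l\le J$, (3) gives $v_q^{(l)}=\langle u_q^{(l)},y\rangle$, so the agent can run (5). Level $J+1$ depends on $\theta^*$ and is run only in the analysis.

**Experts.** A *script* $\mathsf s$ is a finite sequence of triples $(t,a,s)\in[T]\times[K]\times\{\pm1\}$. A level *executes* a script by adding $s\Gamma u_q^{(l)}$ at query $q$ once for each entry $(q,s)$, in place of (5). The weights $\pi(\mathsf s)=\frac12e^{-\ell|\mathsf s|}$ sum to one over all scripts.

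Every script of length at most $T$ is an expert, with initial weight $\pi(\mathsf s)$. It obtains its own $\psi_{J+1}$ by executing $\mathsf s$. Right after query $q$ is processed, it computes
$$\widehat\mu_q^{\,\mathsf s}=\mathrm{clip}_{[0,1]}\Big(o_q+\langle w_q^{(0)},y\rangle+2\sigma_q\sum_{l=1}^{J+1}\langle u_q^{(l)},\psi_l\rangle\Big).$$
It recommends an active arm $a_t^{\mathsf s}$ maximizing $\widehat\mu_{t,a}^{\,\mathsf s}+W_{t,a}$, where
$$W_q=\min\{1,\;4(J+1)\Gamma\sigma_q+\rho_q^2\}.$$

**Algorithm 1 (ChainLog).** In each round $t$:

1. In a pilot round, play the active arm with the largest $\rho_{t,a}$, observe $r_t$, draw $c_t$, and go to step 6.
2. Otherwise, process all queries and compute the recommendations. Let $\bar p_t(a)$ be the fraction of expert weight recommending $a$.
3. Let $\nu_t$ be a Kiefer–Wolfowitz design on the active features (Lemma 16(b)). Play $a_t\sim p_t=(1-\gamma)\bar p_t+\gamma\nu_t$, observe $r_t$, and draw $c_t$.
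4. With $\Sigma_t=\sum_ap_t(a)\phi_{t,a}\phi_{t,a}^\top$ and its pseudoinverse $\Sigma_t^+$, set
$$\lambda_t(a)=\phi_{t,a}^\top\Sigma_t^+\phi_{t,a},\qquad Z_t(a)=2\cdot\mathbf 1\{c_t=0\}\,\phi_{t,a}^\top\Sigma_t^+\phi_t\,y_t,$$
$$\widehat G_t(a)=o_{t,a}+3W_{t,a}+Z_t(a)+3\eta\lambda_t(a).$$
5. Multiply the weight of each expert $\mathsf s$ by $\exp(\eta\widehat G_t(a_t^{\mathsf s}))$, and add the sample to $E^{(c_t)}$.
6. Update the pilot by (2).

The analysis rests on one property of this design: a reward with label $j\ge1$ is read only by the tests (5) at levels $j$ and $j+1$.

**Theorem 6.** Under Assumptions 1–3, ChainLog with any $\zeta\ge1$ satisfies
$$\mathbb ER_T=\widetilde O\Big(\Big(\zeta+\frac{k\bar b}{d\zeta^3}\Big)\sqrt{dT}+\kappa^{2.5}d^{2.5}\Big).$$

**Remark 7 (The minimax rate).** Choose $\zeta=(1+k\bar b/d)^{1/4}$. For $B=1$ and $T\ge d^4$, Theorems 5 and 6 show that the minimax expected regret is $\widetilde\Theta((1+k\bar b/d)^{1/4}\sqrt{dT})$. The choice $\zeta=1$ attains it simultaneously for all $b\le d/k$.

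## 6 Analysis

Deferred proofs are in Appendix A, and the standard facts that we use are in Appendix B.

### 6.1 Analysis of the Hard Instance

We may assume that the policy draws each action from a kernel of the observed history, using fresh randomness. Fix a phase with initial arms $x_1,\dots,x_k$ and logits $z_a=x_a^\top\theta^*$. Every arm has $|z_a|\le\Delta$, and a decoy has $\mathbb E[z_a^2\mid\omega]=\varepsilon^2$.

Because of retirement, we can draw all rewards of arm $a$ in advance, as a table $Y_a\in\{0,1\}^{n_0}$. The history at the end of the phase is then a function of
$$\mathcal O=(H,(x_a,Y_a)_{a\in[k]})$$
and independent randomness. By Lemma 15(a), a table with logit $z$ has KL divergence at most $n_0z^2/8$ from fair coins. This divergence is at most
$$\frac1{128}\ \text{ for any arm},\qquad \frac1{128L}\ \text{ on average for a decoy}.\tag{6}$$

**Lemma 8 (The planted arm is good).** In every phase, $\mathbb P(z_\iota\ge\Delta/2)\ge9/10$.

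*Proof.* Given $(H,\omega,\omega',\iota)$, compare the arms and tables with independent decoys and fair coins. The planted arm's signs contribute $L\log2$. Lemma 15(b) and (6) give
$$I(\omega;\mathcal O\mid H)\le L\log2+\frac1{128}+\frac k{128L}\le L+\frac kL.$$
Summing over earlier phases and using (1), we get $I(\omega;H)\le d/800$.

By Marton's inequality and Jensen's inequality, $\omega$ and $\omega'$ disagree on an expected fraction at most $\sqrt{I(\omega;H)/(2d)}\le1/40$ of the coordinates. Let $f$ be their fraction of disagreements on $S$. Then $\mathbb Ef\le1/40$ and $z_\iota=\Delta(1-2f)$. Markov's inequality gives $\mathbb P(f>1/4)\le1/10$. ∎

**Lemma 9 (The planted arm stays hidden).** In every phase, the planted arm is retired with probability at most $1/4$.

*Proof.* Fix $i\in[k]$ and consider three laws of $\mathcal O$:

- $\mathsf P_i$ is its law given $\iota=i$.
- $\mathsf Q$ is its law when all $k$ arms of this phase are decoys.
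- $\mathsf R_i$ is obtained from $\mathsf Q$ by replacing $Y_i$ with fair coins.

The part $\mathcal O_{-i}=(H,(x_a,Y_a)_{a\ne i})$ has the same law under all three. Convexity of KL and (6) give $\mathrm{KL}(\mathsf Q\|\mathsf R_i)\le1/128$.

Under $\mathsf P_i$, the vector $\omega'$ is uniform and independent of $H$. The expected KL divergence of its law given $\mathcal O_{-i}$ from uniform is therefore
$$I(\omega';\mathcal O_{-i})=I(\omega';\mathcal O_{-i}\mid H)\le\frac k{128L},$$
by Lemma 15(b) and (6). Arm $i$ displays $\omega'$ on an independent uniform $L$-subset. Han's inequality (Lemma 15(d)) bounds the contribution of $x_i$, and (6) bounds that of $Y_i$. The chain rule yields
$$\mathrm{KL}(\mathsf P_i\|\mathsf R_i)\le\frac Ld\cdot\frac k{128L}+\frac1{128}\le\frac1{64}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathsf P_i,\mathsf Q)\le128^{-1/2}+256^{-1/2}<0.16$.

At most $n/n_0\le k/16$ arms are retired in any phase. Hence
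$$\frac1k\sum_i\mathsf P_i(i\text{ is retired})\le\frac1k\sum_i\mathsf Q(i\text{ is retired})+0.16\le\frac1{16}+0.16<\frac14.\qquad∎$$

*Proof of Theorem 5.* If $k\bar b/d<6400^2$, the bound $\sqrt{dT}/17$ of Appendix A.4 suffices. Otherwise we use Section 5.1.

We first check the assumptions for each fixed $\omega$. Since $n\ge T/(2M)$, (1) gives
$$\|\theta^*\|_2^2=\frac d{16n_0L}\le\frac{dkM}{128TL}\le1.$$
Also, $\dot\mu(1)>1/6$. Within a phase, $\mathcal X_t$ is determined by earlier contexts and actions, so it leaks nothing. At the start of a phase, the law of the arms given $(\omega,H)$ has density at most $2^L$ relative to $k$ independent decoys. By Lemma 15(b), the total leakage is at most $ML\log2\le b$.

Now fix a phase. By Markov's inequality, $\sum_{a\ne\iota}z_a^2\le4k\varepsilon^2$ with probability at least $3/4$. In that case, at most $64k/L$ decoys have logit above $\Delta/4$. These decoys and the planted arm together receive at most
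$$n_0(1+64k/L)\le17n/k+1088n/L\le n/2$$
pulls.

By Lemmas 8 and 9, with probability at least $0.4$ this happens while the planted arm has logit at least $\Delta/2$ and is never retired. At least $n/2$ rounds then cost at least $\mu(\Delta/2)-\mu(\Delta/4)\ge\Delta/20$ each. Averaging over $\omega$,
$$\mathbb ER_T\ge\frac{Mn\Delta}{100}\ge\frac M{400}\sqrt{\frac{nk}{17}}\ge\frac1{400}\sqrt{\frac{MkT}{34}}.$$
By (1), this is at least a constant times $(k\bar bd)^{1/4}\sqrt T$. Some $\omega$ has regret at least the average. ∎

### 6.2 Counting the Corrections

Let $h_t=x_t^\top(\theta^*-\bar\theta_{t-1})$ and $\chi_t=h_t\big(\mu_{t,a_t}-\mu(m_{t,a_t})\big)\ge0$. Let $\tau$ be the first round $t$ at which
$$\|\bar\theta_t-\theta^*\|_{A_t}^2+\kappa\sum_{s\le t}\chi_s\le\beta^2\tag{7}$$
fails, with $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$. Write $\mathcal T$ for the set of estimation rounds $t\le\tau$. For a query, let $\delta_q=\mu_q-o_q-\phi_q^\top\theta^*$, so that $\delta_t=\delta_{t,a_t}$.

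**Lemma 10.** We have $\mathbb P(\tau<T)\le1/T$. On every path:

- $|m_{t,a}-x_{t,a}^\top\theta^*|\le\rho_{t,a}$ for all $a$ and all $t\le\tau$;
- $|\delta_q|\le\rho_q^2/4\le1/4$ for every query in a round of $\mathcal T$;
- $\sum_{t\in\mathcal T}\delta_t^2\le1$.

Let $\mathsf s_l$ list the corrections made by (5) at level $l$ through round $\tau$, and evaluate $\psi_l$ at that time. Define
$$\Phi_j(\psi)=\sum_{i\in E^{(j)}}(2\psi_i\xi_i-\psi_i^2)\quad(0\le j\le J),\qquad\Phi_{J+1}=0.$$

**Lemma 11.** On every path and for every $l\in[J+1]$,
$$\Gamma^2|\mathsf s_l|\le\Phi_{l-1}(\psi_l)+\Phi_l(\psi_l)\le T.$$

*Proof.* The vector $\psi_l$ is supported on buckets $l-1$ and $l$. The middle expression therefore equals $2\langle\psi_l,\xi\rangle-\|\psi_l\|_2^2$, which is at most $\|\xi\|_2^2\le T$.

The virtual samples of a bucket have $\sum_i\delta_i^2=\|\theta^*\|_2^2/B^2\le1$. By Lemma 10, each bucket has $\sum_i\delta_i^2\le2$ through round $\tau$. Thus $|\langle u,\delta\rangle|\le\sqrt2\le\Gamma$ for $u=u_q^{(l)}$. Every correction consequently has $s\langle u,\xi-\psi_l\rangle\ge\Gamma$. It raises the middle expression, which starts at zero, by
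$$2\Gamma s\langle u,\xi-\psi_l\rangle-\Gamma^2\|u\|_2^2\ge\Gamma^2.\qquad∎$$

The next lemma is the only place where the upper bound uses Assumption 3.

**Lemma 12.** For $j\in[J]$ and $l\in\{j,j+1\}$,
$$2\,\mathbb E\,\Phi_j(\psi_l)\le\ell\,\mathbb E\big(|\mathsf s_j|+|\mathsf s_{j+1}|\big)+b+\log4.$$

*Proof.* Let $\mathbb P$ be the law of $(\mathcal X_t,a_t,c_t,r_t)_{t\le T}$. Let $Q_t$ be the conditional law of $\mathcal X_t$ given $(\mathcal X_{<t},a_{<t})$ under $\mathbb P$. Let $\mathbb Q$ be the law of the run when each $P_t$ is replaced with $Q_t$. All other kernels are unchanged, so
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)=\sum_tI(\mathcal X_t;r_{<t}\mid\mathcal X_{<t},a_{<t})\le b.$$
By Lemma 15(e), it suffices to prove
$$\mathbb E_{\mathbb Q}\big[\pi(\mathsf s_j)\pi(\mathsf s_{j+1})e^{2\Phi_j(\psi_l)}\big]\le1.\tag{8}$$

Realize $\mathbb Q$ with independent seeds for the contexts, actions and labels. Generate rewards as $r_t=\mathbf 1\{U_t\le\mu_{t,a_t}\}$, with independent uniform $U_t$. Condition on all this randomness except $(U_t)_{t:c_t=j}$.

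For fixed scripts $\mathsf s,\mathsf s'$, define a *replay* in which levels $j$ and $j+1$ execute these scripts instead of (5). In the replay, neither the algorithm nor the kernels $Q_t$ read a reward with label $j$. The contexts, actions, bucket index sets and final vector $\psi_l$ are therefore fixed by the conditioning. The replay's noises on bucket $j$ are independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E\,e^{2\Phi_j^{\mathsf s,\mathsf s'}}=\mathbb E\exp\Big(\sum_{i\in E^{(j)}}(4\psi_{l,i}\xi_i-2\psi_{l,i}^2)\Big)\le1,$$
where all quantities refer to the replay.

Suppose that $(\mathsf s,\mathsf s')=(\mathsf s_j,\mathsf s_{j+1})$. By induction over rounds and queries, the replay agrees with the actual run through round $\tau$. Its vectors $\psi_j,\psi_{j+1}$ do not change afterwards, so $\Phi_j^{\mathsf s,\mathsf s'}=\Phi_j(\psi_l)$. The random variable in (8) is thus one term of the nonnegative sum $\sum_{\mathsf s,\mathsf s'}\pi(\mathsf s)\pi(\mathsf s')e^{2\Phi_j^{\mathsf s,\mathsf s'}}$, whose expectation is at most one. ∎

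**Proposition 13.** The script $\mathsf s^*=\mathsf s_{J+1}$ has length at most $T$, and
$$\Gamma^2\,\mathbb E|\mathsf s^*|\le\min\{2b+5,\;D/4\}.$$

*Proof.* Lemma 11 bounds every length by $T/\Gamma^2\le T$. Put $n_l=\mathbb E|\mathsf s_l|$ and $n_{J+2}=0$. For $2\le l\le J+1$, Lemmas 11 and 12 give
$$\Gamma^2n_l\le\frac\ell2(n_{l-1}+2n_l+n_{l+1})+b+2.$$
Let $N_l=\max_{i\ge l}n_i$. Since $\Gamma^2\ge4\ell$,
$$N_l\le\frac12N_{l-1}+\frac{b+2}{\Gamma^2}.$$
Iterating from $N_1\le T/\Gamma^2$ gives $\Gamma^2n_{J+1}\le2^{-J}T+2(b+2)\le2b+5$. The bound $D/4$ is proved in Appendix A.2. ∎

### 6.3 Regret Analysis

For an active arm in an estimation round, let $G_t(a)=o_{t,a}+\phi_{t,a}^\top\theta^*+3W_{t,a}$.

**Lemma 14.** We have
$$\mathbb E\sum_{t\in\mathcal T}\big(G_t(a_t^{\mathsf s^*})-G_t(a_t)\big)\le\frac{2\ell\,\mathbb E|\mathsf s^*|+2}\eta+100\eta kT.$$

*Proof of Theorem 6.* Rounds after $\tau$ contribute at most $1$ in expectation. For $t\le\tau$, Lemma 10 shows that an optimal arm is active. Lemma 16(a) gives
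$$\sum_t\min\{1,\rho_{t,a_t}^2\}\le2\beta^2D.\tag{9}$$

*Pilot rounds.* The played arm is active and has the largest pilot width among active arms. Its logit is therefore within $4\rho_{t,a_t}$ of the optimum. Since $\dot\mu\le1/4$, its regret is at most $\min\{1,\rho_{t,a_t}\}\le\min\{1,\rho_{t,a_t}^2\}/\rho_0$. By (9), these rounds contribute at most $2\beta^2D/\rho_0$.

*Estimation rounds.* The expert $\mathsf s^*$ reproduces level $J+1$. By (4), the stopping condition in (5), and Lemma 10, we have $|\widehat\mu_q^{\,\mathsf s^*}-\mu_q|\le W_q$ and $|\delta_q|\le W_q$. The expert's recommendation $a=a_t^{\mathsf s^*}$ thus satisfies
$$\max_{a'}\mu_{t,a'}\le\widehat\mu_{t,a}^{\,\mathsf s^*}+W_{t,a}\le\mu_{t,a}+2W_{t,a}\le G_t(a).$$
Moreover, $G_t(a_t)\le\mu_{t,a_t}+4W_{t,a_t}$. The regret of a round $t\in\mathcal T$ is therefore at most
$$G_t(a_t^{\mathsf s^*})-G_t(a_t)+4W_{t,a_t}.$$

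The label is independent of the action and the preceding history. Applying Lemma 16(a) within each bucket gives
$$\mathbb E\sum_{t\in\mathcal T}\min\{1,\sigma_{t,a_t}^2\}\le\sum_{j=0}^J\frac{2D}{\mathbb P(c_1=j)}\le4(J+1)^2D.$$
By Cauchy–Schwarz and (9),
$$4\,\mathbb E\sum_{t\in\mathcal T}W_{t,a_t}\le32(J+1)^2\Gamma\sqrt{DT}+8\beta^2D.$$

Proposition 13 gives $2\ell\,\mathbb E|\mathsf s^*|\le3+\min\{b,D\}/\zeta^2$. We substitute this into Lemma 14 and add all contributions:
$$\mathbb ER_T\le64(J+1)^2\zeta\sqrt{\ell DT}+\Big(105\zeta+\frac{k\min\{b,D\}}{d\zeta^3}\Big)\sqrt{dT}+\frac{10\beta^3D}{\sqrt\kappa}+1.$$
The theorem follows from $D=\widetilde O(d)$ and $\beta=\widetilde O(\kappa\sqrt d)$. ∎

## 7 Conclusion and Future Work

The independence assumption behind $\widetilde O(\sqrt{dT})$ regret in logistic bandits can be replaced with a budget of about $d/k$ nats of reward information. For every larger budget, we determined the minimax regret up to logarithmic factors when $B=1$ and $T\ge d^4$.

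Three limitations remain. First, ChainLog enumerates exponentially many scripts and bounds expected regret, whereas SupSplitLog is efficient and has a high-probability guarantee. Second, the optimal tuning above the threshold uses $b$. Third, our hard instance observes actions in order to retire arms, and we have not determined the rate when information about actions is charged as well.

## A Deferred Proofs for Section 6

### A.1 Proof of Lemma 10

Let $\Xi_t=\|\bar\theta_t-\theta^*\|_{A_t}^2$, so that $\Xi_0\le1$. The projection in (2) does not increase the distance to $\theta^*$. Hence
$$\Xi_t\le\Xi_{t-1}+h_t^2-8\kappa g_th_t+16\kappa^2\|x_t\|_{A_t^{-1}}^2.$$
Let $\bar g_t$ be the mean of $g_t$ given the past and $x_t$. Then $\bar g_th_t=\chi_t/2$, and Assumption 2 gives $h_t^2\le\kappa\chi_t$.

Conditionally, $g_t$ lies in an interval of length one. By Hoeffding's lemma,
$$\exp\Big(\frac1{4\kappa^2}\sum_{s\le t}\big(8\kappa h_s(\bar g_s-g_s)-2h_s^2\big)\Big)$$
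is a supermartingale. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$. On this event, Lemma 16(a) gives, for all $t$,
$$\Xi_t\le1+\sum_{s\le t}(3h_s^2-4\kappa\chi_s)+4\kappa^2\log T+16\kappa^2D\le\beta^2-\kappa\sum_{s\le t}\chi_s.$$
This proves $\mathbb P(\tau<T)\le1/T$.

For $t\le\tau$, (7) holds at $t-1$. The first pathwise claim follows by Cauchy–Schwarz.

Since $|\ddot\mu|\le\dot\mu$, we have $|\dot\mu(u)-\dot\mu(m)|\le|\mu(u)-\mu(m)|$. Integrating from $m$ to $z$ gives
$$|\mu(z)-\mu(m)-\dot\mu(m)(z-m)|\le(z-m)(\mu(z)-\mu(m))\le(z-m)^2/4.$$
This proves the second claim. It also gives $|\delta_t|\le\chi_t\le\rho_0^2/4$ for $t\in\mathcal T$. Using (7) at $\tau-1$ and treating round $\tau$ separately,
$$\sum_{t\in\mathcal T}\delta_t^2\le\frac{\rho_0^2}4\Big(\frac{\beta^2}\kappa+\frac{\rho_0^2}4\Big)\le1.\qquad∎$$

### A.2 The bound $D/4$ in Proposition 13

This is the analogue of the repair count of Jin (2026). During the run, let $V=V^{(J)}$ and $z=\sum_{i\in E^{(J)}}\phi_i(\xi_i-\psi_{J+1,i})$. Let $N$ count the corrections made so far at level $J+1$.

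The quantity $\|z\|_{V^{-1}}^2$ is the squared norm of the projection of $\xi-\psi_{J+1}$ onto the subspace $\{(\phi_i^\top v)_{i\in E^{(J)}}:v\in\mathbb R^d\}$. This subspace contains the current $u_q^{(J+1)}$. By the calculation in Lemma 11, each correction through round $\tau$ lowers $\|z\|_{V^{-1}}^2$ by at least $\Gamma^2$.

A new sample in bucket $J$ changes $(z,V)$ to $(z+\xi_t\phi_t,V+\phi_t\phi_t^\top)$. By Hoeffding's lemma, this does not increase
$$\int_{\mathbb R^d}e^{v^\top z-\|v\|_V^2/8}\,dv=(8\pi)^{d/2}(\det V)^{-1/2}\exp\big(2\|z\|_{V^{-1}}^2\big)$$
in conditional expectation. Hence $\det(B^2V)^{-1/2}\exp(2\Gamma^2N+2\|z\|_{V^{-1}}^2)$, stopped at $\tau$, is a supermartingale starting at one. Since $\log\det(B^2V)\le D$, we obtain $\mathbb Ee^{2\Gamma^2|\mathsf s^*|}\le e^{D/2}$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Lemma 14

All sums over $t$ range over $\mathcal T$. Let $\mathbb E_t$ condition on everything before $a_t$ is drawn. The design $\nu_t$ ensures $\lambda_t(a)\le k/\gamma=1/(8\eta)$. Since $|y_t|\le1$, $\bar p_t\le2p_t$ and $\langle p_t,\lambda_t\rangle=\operatorname{rank}\Sigma_t\le k$, we have
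$$\eta|Z_t(a)|\le\tfrac14,\qquad\mathbb E_tZ_t(a)^2\le2\lambda_t(a),\qquad\langle\bar p_t,\lambda_t\rangle\le2k.$$
It follows that $\eta|\widehat G_t(a)|\le1$ and $\mathbb E_t\widehat G_t(a)^2\le39+4\lambda_t(a)$.

Put $\epsilon_t=\mathbb E_t\delta_t^2/(4\eta)$. Lemma 10 gives $\mathbb E\sum_t\epsilon_t\le1/(4\eta)$. By Cauchy–Schwarz,
$$|\mathbb E_tZ_t(a)-\phi_{t,a}^\top\theta^*|=|\phi_{t,a}^\top\Sigma_t^+\mathbb E_t[\phi_t\delta_t]|\le\sqrt{\lambda_t(a)\mathbb E_t\delta_t^2}\le\eta\lambda_t(a)+\epsilon_t.\tag{10}$$

Let $F_t(a)=\mathbb E_tZ_t(a)-Z_t(a)-2\eta\lambda_t(a)$ and $\Lambda=\mathbb E\log(1/\pi(\mathsf s^*))=\ell\,\mathbb E|\mathsf s^*|+\log2$. We use $e^x\le1+x+x^2$ for $|x|\le1$. It shows that $\mathbb E\exp(\eta\sum_tF_t(a_t^{\mathsf s}))\le1$ for each fixed expert. Summing with weights $\pi(\mathsf s)$, keeping the term $\mathsf s^*$, and applying Jensen's inequality gives $\mathbb E\sum_tF_t(a_t^{\mathsf s^*})\le\Lambda/\eta$. By (10), $G_t\le\widehat G_t+F_t+\epsilon_t$. Therefore
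$$\mathbb E\sum_tG_t(a_t^{\mathsf s^*})\le\mathbb E\sum_t\widehat G_t(a_t^{\mathsf s^*})+\frac{\Lambda+1/4}\eta.\tag{11}$$

The total expert weight starts at most one. In round $t$, it grows by a factor at most $\exp\langle\bar p_t,\eta\widehat G_t+\eta^2\widehat G_t^2\rangle$. Comparing it with the weight of $\mathsf s^*$ gives
$$\mathbb E\sum_t\widehat G_t(a_t^{\mathsf s^*})\le\frac\Lambda\eta+\mathbb E\sum_t\langle\bar p_t,\widehat G_t+\eta\widehat G_t^2\rangle.\tag{12}$$

By (10) and the moment bounds,
$$\mathbb E_t\langle\bar p_t,\widehat G_t+\eta\widehat G_t^2\rangle\le\langle\bar p_t,G_t\rangle+8\eta k+\epsilon_t+47\eta k.$$
Finally, $G_t(a)=\mu_{t,a}-\delta_{t,a}+3W_{t,a}\in[-1/4,17/4]$. Hence
$$\langle\bar p_t,G_t\rangle\le\langle p_t,G_t\rangle+\tfrac92\gamma=\mathbb E_tG_t(a_t)+36\eta k.$$
Combining these inequalities with (11) and (12) gives the bound $(2\Lambda+1/2)/\eta+91\eta kT$, which implies the lemma. ∎

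### A.4 The oblivious lower bound

This argument is standard. Use $d$ blocks of $n=\lfloor T/d\rfloor\ge d$ rounds, and offer the arms $\pm e_i$ in block $i$. All other arms are zero. Let $\theta^*=\omega/\sqrt n$ with $\omega$ uniform on $\{\pm1\}^d$. Then $\|\theta^*\|_2\le1$ and the leakage is zero.

By Lemma 15(a), flipping $\omega_i$ changes the law of the history through block $i$ by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. In each round of that block, the optimal arm is therefore missed with probability at least $1/4$. A miss costs at least $\mu(n^{-1/2})-\mu(0)\ge1/(6\sqrt n)$. Replacing the zero arms within blocks by copies of $e_i$ doubles this cost. Hence $\mathbb ER_T\ge d\sqrt n/12\ge\sqrt{dT}/17$. ∎

## B Auxiliary Lemmas

**Lemma 15 (Information inequalities).** Let $\mathsf u$ be uniform on $\{\pm1\}^d$, and let $\nu$ be any law on this set.

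(a) $\mathrm{KL}(\mathrm{Bern}(\mu(z))\|\mathrm{Bern}(\mu(z')))\le(z-z')^2/8$. Indeed, this is a Bregman divergence of $\log(1+e^z)$, whose second derivative is at most $1/4$.

(b) For random variables $X,Y,Z,W$ and any fixed law $Q$, we have $I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X,Z,W}\|Q)$.

(c) (Marton, 1986.) Some coupling of $\nu$ and $\mathsf u$ has expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(\nu\|\mathsf u)/2}$.

(d) (Han, 1978.) For a uniform $L$-subset $S\subseteq[d]$, the marginals satisfy $\mathbb E_S\mathrm{KL}(\nu_S\|\mathsf u_S)\le(L/d)\,\mathrm{KL}(\nu\|\mathsf u)$.

(e) (Donsker–Varadhan.) For bounded $F$, we have $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

**Lemma 16 (Design inequalities).**

(a) (Elliptical potential; see Abbasi-Yadkori et al., 2011.) Let $V_t=B^{-2}\mathbf I+\sum_{s\le t}x_sx_s^\top$ for at most $T$ vectors of norm at most one. Then
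$$\log\det(B^2V_t)\le D,\qquad\sum_t\|x_t\|_{V_t^{-1}}^2\le D,\qquad\sum_t\min\{1,\|x_t\|_{V_{t-1}^{-1}}^2\}\le2D.$$

(b) (Kiefer and Wolfowitz, 1960.) Suppose finitely many vectors $\phi_a$ span a space of dimension at most $k$. Then there is a distribution $\nu$ such that $\Sigma=\sum_a\nu(a)\phi_a\phi_a^\top$ has this space as its range and $\max_a\phi_a^\top\Sigma^+\phi_a\le k$.
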